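# The Cost of Branching at the Dantzig-Wolfe Solution in Dual Decomposition of Stochastic Mixed-Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We bound the size of the search trees that arise when dual decomposition branches at the solution of the Dantzig-Wolfe master problem, as proposed by Kim and Dandurand. We consider $n\ge2$ continuous first-stage variables in the unit cube, exactly solved node subproblems, and a nonanticipativity tolerance $\epsilon$. We construct two-scenario instances that have an optimality proof with $O(n^3)$ nodes, but on which every rule for choosing the branching variable needs $\Omega(\epsilon^{1-n})$ nodes for fixed $n$. The exponent is optimal when the optimality gap is a fixed fraction of the range of the scenario costs. In that case, if some first-stage tree with $T$ leaves proves optimality, a modified dispersion rule branches on $O(T\epsilon^{1-n}\log(1/\epsilon))$ nodes with at least that gap, for any number of scenarios. The original dispersion rule does depend on the number of scenarios: for fixed $n$ and $N\ge3$ equally likely scenarios, its worst-case tree size is $\Theta(N^{n-1}\epsilon^{-n})$. Finally, arbitrary hyperplanes through the master solution can require $2^n$ leaves where $2n+1$ suffice.

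**Keywords** stochastic mixed-integer programming · branch-and-bound · dual decomposition · branching point · lower bounds

**Mathematics Subject Classification** 90C11, 90C15, 90C26, 90C57, 90C60

## 1 Introduction

Dual decomposition (DD) bounds the optimal value of a stochastic mixed-integer program (SMIP) by solving one subproblem per scenario. We consider feasible SMIPs of the form

$$
z^*=\min\Big\{\sum_{j=1}^N p_j\,(c^Tx_j+q_j^Ty_j)\ :\ x_1=\dots=x_N,\ \ (x_j,y_j)\in G_j\ \ \forall j\Big\},\tag{1}
$$

where the $p_j>0$ are probabilities and the $G_j$ are compact mixed-integer linear sets. Throughout, the first-stage variables are continuous and lie in $Q:=[0,1]^n$. DD relaxes the nonanticipativity constraints $x_1=\dots=x_N$, and branch-and-bound is used to reduce the resulting duality gap.

The branch-and-price method of Lulli and Sen [13] branches on integer variables of all stages. Carøe and Schultz [4] branch only on first-stage variables, at the average of the scenario solutions. Kim and Dandurand [12] move the branching point to the solution $\hat x$ of the Dantzig-Wolfe (DW) master problem. They choose the variable whose columns have the largest mean dispersion, and they report substantial computational gains. They also prove finite termination for every nonanticipativity tolerance $\epsilon>0$. Their argument gives a bound of order $(V/(p_{\min}\epsilon))^n$, where $p_{\min}=\min_jp_j$ and $V$ bounds the number of vertices of a scenario hull. They describe the tree size as independent of the number of scenarios, and they suggest strong branching, pseudocost branching, and general disjunctions as further improvements.

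Branching at a relaxation solution goes back to Falk and Soland [10]. In spatial branch-and-bound, the point is often moved toward the center of the box [2]. Other points have been studied through volume calculations [14] and computational search [7]. The closest lower bound known to us is due to Dey, Dubey, Molinaro, and Shah [6]. They show that, for binary programs with LP bounds, branching only on fractional variables can cost a factor exponential in the number of variables. Cheng and Basu [5] give further separations for score-based rules. For DD, Dey, Molinaro, and Xu [8] prove a quasi-polynomial bound on the tree size for random binary packing programs. These tree-size results concern binary variables, for which there is no branching point to choose.

In this work, we determine how far the method of [12] can be improved by changing its *index rule*, that is, its choice of the branching variable. We compare it with the smallest optimality proof, whose cuts may be placed anywhere. Unlike in the binary case, the loss is unbounded already for two first-stage variables.

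Let $\Gamma$ bound the range of each scenario cost, and call a branching a *$\delta$-branching* if the bound of its node is at most $z^*-\delta$. Table 1 summarizes the results.

**Table 1** Worst-case counts for terminating runs, with fixed $n\ge2$, small $\epsilon$, and $\delta=\Gamma/4$. The lower bounds in the last column hold for $c_1\le T\le c_2/\epsilon$, where $c_1,c_2>0$ depend only on $n$.

| Index rule | All branchings | $\delta$-branchings when a proof with $T$ leaves exists |
|---|---|---|
| Every rule, $N=2$ | $\Omega(\epsilon^{-n})$ | $\Omega(T\epsilon^{1-n})$ |
| Maximum dispersion, any $N$ | $O(\epsilon^{-n})$ | $O(T\epsilon^{1-n}\log\frac1\epsilon)$ |
| Mean dispersion [12], $p_j=1/N$, $N\ge3$ | $\Theta(N^{n-1}\epsilon^{-n})$ | $\Omega(T(N/\epsilon)^{n-1})$ and $O(T(N/\epsilon)^{n-1}\log\frac1\epsilon)$ |

Our contributions are the following.

- We prove a lower bound for every index rule, including strong branching and pseudocost branching at $\hat x$ (Theorem 1).
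- We prove an upper bound that matches it in $T$ and $\epsilon$, up to one logarithmic factor, for fixed $n$ and $\Gamma/\delta$ (Theorem 2). The competing proof may use arbitrary convex first-stage regions.
- We show that the rule of [12] loses a further factor of order $N^{n-1}$ in the worst case (Theorem 3). Replacing its mean over the scenarios by a maximum removes this factor.
- We show that general disjunctions through $\hat x$ still lose a factor exponential in $n$ (Proposition 2).

Section 2 describes the branching methods. Section 3 gives the lower bounds that hold for every rule, and Section 4 gives the upper bounds. Section 5 treats the number of scenarios, and Section 6 lists the remaining questions.

## 2 Branching at the Dantzig-Wolfe Solution

### 2.1 Node Subproblems

Let $D_j\subseteq Q$ be the projection of $G_j$ onto the first-stage variables. For $x\in D_j$, define

$$f_j(x):=\min\{c^Tx+q_j^Ty:(x,y)\in G_j\}.$$

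We write a convex combination of columns of scenario $j$ as a random vector $X_j$. Its values are the columns, and its probabilities are their weights. All random vectors in this paper take finitely many values.

For a closed convex set $C\subseteq Q$, the DW master problem is

$$
z(C):=\min\Big\{\sum_{j=1}^Np_j\,\mathbb E f_j(X_j)\ :\ X_j\in C\cap D_j\ \ \forall j,\quad \mathbb EX_1=\dots=\mathbb EX_N\Big\},\tag{2}
$$

with $z(C)=\infty$ if it is infeasible. This value is the Lagrangian dual bound of the node $C$ [4,12]. The common mean of an optimal solution is the *DW point* $\hat x$.

We assume that (2) is solved exactly and that each $X_j$ takes at most $n+1$ values. Basic optimal solutions have this property, because for fixed $\hat x$ the weights of one scenario are subject to only $n+1$ equations. All ties may be broken arbitrarily.

A *certificate of size $T$* is a cover of $Q$ by $T$ closed convex sets $R\subseteq Q$ with $z(R)\ge z^*$. If a tree proves optimality by linear first-stage disjunctions, its leaves form a certificate.

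### 2.2 Branching Methods

Let $X_{ij}$ be coordinate $i$ of $X_j$, and let $\tilde x_j$ be a column of largest weight in scenario $j$. This weight is at least $1/(n+1)$. Define

$$
\rho_{ij}:=\mathbb E|X_{ij}-\hat x_i|,\qquad
\rho_i:=\sum_jp_j\rho_{ij},\qquad
\bar\rho_i:=\max_j\rho_{ij},\qquad
\hat\sigma:=\max_{j,j'}\|\tilde x_j-\tilde x_{j'}\|_\infty .
$$

**Algorithm 1** Branching at the DW point, with tolerance $0<\epsilon\le1$

1. Start with the open node $Q$. Maintain an upper bound $z_{UB}\ge z^*$ in any way.
2. Choose an open node $B=[l,u]$ and solve (2) for $C=B$.
3. Fathom $B$ if $z(B)\ge z_{UB}$, if the master solution is integer feasible, or if $\hat\sigma\le\epsilon$.
4. Otherwise choose an index $i$ with $l_i<\hat x_i<u_i$. Replace $B$ by the *left child* $B\cap\{x_i\le\hat x_i\}$ and the *right child* $B\cap\{x_i\ge\hat x_i\}$.
5. Return to step 2 while an open node remains.

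The *mean rule* chooses $i$ to maximize $\rho_i$. With this rule, Algorithm 1 is Algorithm 4 of [12] with $\epsilon_{BB}=0$, the setting of the termination result in that paper. The *maximum rule* chooses $i$ to maximize $\bar\rho_i$.

Each of the first two tests in step 3 implies $z(B)\ge z^*$. Hence a node with $z(B)<z^*$ and $\hat\sigma>\epsilon$ is never fathomed, whatever the incumbent and the node order.

Part (a) of the next lemma is the estimate of [12, Lemma 1], applied to one scenario at a time.

**Lemma 1** *At every node for which (2) is feasible:*

*(a) $\min\{\hat x_i-l_i,\ u_i-\hat x_i\}\ge\bar\rho_i/2\ge\rho_i/2$ for all $i$.*

*(b) If $\hat\sigma>\epsilon$, then $\max_i\bar\rho_i>s_0:=\epsilon/(n+1)$.*

*Proof* Since $\mathbb EX_{ij}=\hat x_i$, we have

$$\rho_{ij}=2\,\mathbb E(X_{ij}-\hat x_i)_+=2\,\mathbb E(\hat x_i-X_{ij})_+ .\tag{3}$$

This gives (a). If $\hat\sigma>\epsilon$, some $\tilde x_j$ differs from $\hat x$ by more than $\epsilon/2$ in some coordinate. Its weight is at least $1/(n+1)$, so (3) gives (b). □

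Define

$$
w:=s_0/2\ \text{ for the maximum rule},\qquad w:=p_{\min}s_0/2\ \text{ for the mean rule}.\tag{4}
$$

By Lemma 1 and the inequality $\rho_i\ge p_{\min}\bar\rho_i$, both rules cut a side at distance more than $w$ from its ends. Thus all sides of all nodes have length at least $w$, and both rules produce finite trees.

## 3 Lower Bounds for Every Index Rule

We first describe the idea for $n=2$. The two scenarios allow two parallel diagonal segments, offset by a small number $h$. A distant column of small weight lets the master problem bridge the offset. The objective pushes $\hat x$ toward the lower corner of the box, so each branching advances that corner along the diagonal by at most $h$. A single cut elsewhere would remove the distant column. Similar slow progress is familiar from bound propagation [3].

In dimension $n$, we use one such construction for each pair of coordinates. The thin boxes split off by one pair then have to be subdivided again because of another pair.

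### 3.1 Problem Instances

Fix integers $n\ge2$, $K\ge n-1$, and $1\le L\le K$. Set

$$
P:=\binom n2,\qquad a:=\frac1{(n+1)(2P+2)},\qquad h:=\frac aK,\qquad g:=\frac aL,
$$

so that $h\le g\le a$. Number the pairs $i<k$ of coordinates by $\pi=0,\dots,P-1$, and define

$$
I_\pi:=[2\pi a,(2\pi+1)a],\qquad b_m:=2Pa+mg\quad(m=0,\dots,2L-1).
$$

We call the sets $I_0,\dots,I_{P-1},\{b_0\},\dots,\{b_{2L-1}\},\{1\}$ *levels*. Any two levels are at distance at least $g$, and all but the last lie in $[0,1/(n+1))$.

For $t\in[0,1]$ and for the pair $(i,k)$ with number $\pi$, let

$$
\begin{aligned}
F(t)&:=\{x\in Q:\|x\|_\infty=t\},\\
A_\pi&:=\{x\in Q:\|x\|_\infty=x_k\in I_\pi,\ x_i=x_k\},\\
A'_\pi&:=\{x\in Q:\|x\|_\infty=x_k\in I_\pi,\ x_i=x_k-h\}.
\end{aligned}
$$

The instance has two scenarios of probability $1/2$:

$$
\begin{aligned}
D_1&:=\bigcup_\pi A_\pi\ \cup\bigcup_{m\text{ even}}F(b_m)\ \cup\ F(1), & f_1(x)&:=0,\\
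D_2&:=\bigcup_\pi A'_\pi\ \cup\bigcup_{m\text{ odd}}F(b_m)\ \cup\ F(1), & f_2(x)&:=2\|x\|_\infty .
\end{aligned}\tag{5}
$$

Each $D_j$ is a union of $P+n(L+1)$ polytopes, and $f_j$ is linear on each of them. The standard formulation with one binary variable per polytope [1] gives an SMIP (1) of encoding size polynomial in $n$, $L$, and $\log K$. Since $D_1\cap D_2=F(1)$, we have $z^*=1$.

### 3.2 Size of the Search Tree

Call coordinate $i$ *free* in the box $[l,u]$ if $u_i=1$. The following lemma keeps the DW point near the lower corner.

**Lemma 2** *Let $B=[l,u]\subseteq Q$ in instance (5). Every DW point of $B$ satisfies $\|\hat x\|_\infty\le z(B)$. Moreover:*

*(a) If both coordinates of pair $\pi$ are free, $\|l\|_\infty\le t$, and $t,t+h\in I_\pi$, then $z(B)\le t+h$.*

*(b) If some coordinate is free and $\|l\|_\infty\le b_{2m}$ with $0\le m<L$, then $z(B)\le b_{2m+1}$.*

*Proof* By convexity, $\|\hat x\|_\infty\le\mathbb E\|X_2\|_\infty=z(B)$.

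For (a), let the pair be $(i,k)$, and obtain $v$ from $l$ by setting coordinates $i$ and $k$ to $t$. The three points

$$v\in A_\pi,\qquad v+he_k\in A'_\pi,\qquad v+(1-t)e_k\in F(1)$$

lie in $B$, and the second is a convex combination of the other two. Let $X_2$ equal the second point, and let $X_1$ be this combination. We obtain a feasible solution of (2) with value $t+h$.

For (b), let $k$ be free. Apply the same argument to the three points obtained from $l$ by setting coordinate $k$ to $b_{2m}$, $b_{2m+1}$, and $1$. □

**Theorem 1** *Instance (5), whose optimal value is $1$, has the following properties.*

*(a) Some tree of coordinate branchings with $n(P+2L)+1$ leaves proves optimality.*

*(b) Consider any finite tree of coordinate branchings at DW points whose leaves all have bound at least $1/(n+1)$. It has at least*

$$L\binom K{n-1}$$

*branchings at nodes with bound below $1/(n+1)$.*

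*(c) If $\epsilon<h/2$, every terminating run of Algorithm 1, with any index rule, produces a tree as in (b).*

*Proof* (a) Suppose that the values of $\|x\|_\infty$ on a box $R$ meet at most one level. We claim that $z(R)\ge1$.

- If the level is $I_\pi$, then $\mathbb EX_1$ satisfies $x_i=x_k$ and $\mathbb EX_2$ satisfies $x_i=x_k-h$. Thus (2) is infeasible.
- If the level is $\{b_m\}$, or if no level is met, some scenario has no column.
- If the level is $\{1\}$, every feasible solution has value $1$.

Let $t_1>\dots>t_{P+2L}$ be the midpoints of the gaps between consecutive levels, and let $t_0=1$. Cut the cube $[0,t_{m-1}]^n$ at $x_1=t_m$, cut its left child at $x_2=t_m$, and continue through all coordinates. This leaves the cube $[0,t_m]^n$ and $n$ boxes on which $\|x\|_\infty\in[t_m,t_{m-1}]$. Doing so for $m=1,\dots,P+2L$ gives $n(P+2L)+1$ leaves, each of which meets at most one level.

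(b) Describe a node by the sequence of left and right steps that leads to it. A left step removes at most one free coordinate, and a right step removes none. After at most $n-2$ left steps, some pair therefore has both coordinates free. Let $\pi(B)$ be the smallest number of such a pair.

We claim that every sequence of length $d\le K-1$ with at most $n-2$ left steps leads to a branched node $B=[l,u]$ with

$$\|l\|_\infty\le2\pi(B)a+dh.\tag{6}$$

The root satisfies (6). Suppose that $B$ satisfies it, and put $t=2\pi(B)a+dh$. Since $(d+1)h\le a$, Lemma 2(a) applies and gives

$$\|\hat x\|_\infty\le z(B)\le t+h<\frac1{n+1}.$$

Hence $B$ is not a leaf. Whichever index is chosen, the lower corners of both children have norm at most $t+h$. The set of free coordinates can only shrink along a path, so $\pi(\cdot)$ cannot decrease. The claim follows by induction on $d$.

Now consider the sequences of length at most $K$ that have exactly $n-1$ left steps and end with a left step. There are $\binom K{n-1}$ of them, and none is a prefix of another. By the preceding paragraph, each leads to a node that has a free coordinate and satisfies $\|l\|_\infty\le(2P-1)a\le b_0$.

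By Lemma 2(b), such a node has bound at most $b_1<1/(n+1)$, so it is branched. Its right child has the same free coordinates and a lower corner of norm at most $b_1$. Following right children and applying Lemma 2(b) for $m=1,\dots,L-1$ gives $L$ branched nodes in total, all with bound below $1/(n+1)$. Different sequences lead to disjoint subtrees, which proves (b).

(c) Suppose that $z(B)=\mathbb E\|X_2\|_\infty<1/(n+1)$. A column of scenario 2 in $F(1)$ then has weight below $1/(n+1)$, so $\tilde x_2\notin F(1)$. In the maximum norm, points on different levels are at distance at least $g\ge h$, and $A_\pi$ and $A'_\pi$ are at distance at least $h/2$. Thus $\tilde x_2$ is at distance at least $h/2$ from $D_1$. It follows that $\hat\sigma>\epsilon$, and $B$ is not fathomed. □

For fixed $n$ and small $\epsilon$, take $K=\lceil a/(2\epsilon)\rceil-1$. The certificate in (a) has size $T=\Theta(L)$, and every index rule makes $\Omega(T\epsilon^{1-n})$ $\delta$-branchings with $\delta=1/2$ and $\Gamma=2$. The choice $L=K$ gives $\Omega(\epsilon^{-n})$ branchings. This proves the first row of Table 1.

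For $L=1$, the certificate has size $O(n^3)$, and two standard methods are also unaffected by $K$.

- Every box with sides shorter than $a$ meets at most one level. Longest-edge bisection therefore reaches the bound $1$ with at most $(2/a)^n$ leaves.
- A branching on a fractional binary variable splits the polytopes still allowed in one scenario into two nonempty groups. Branch-and-price therefore has at most $(P+2n)^2$ leaves.

### 3.3 Complete Recourse

The separation between the two kinds of trees persists when every first-stage decision is feasible.

**Proposition 1** *In instance (5), replace each $f_j$ by the finite Lipschitz function*

$$f_j^M(x):=\min_{x'\in D_j}\big\{f_j(x')+M\|x-x'\|_1\big\},\qquad x\in Q,\quad M:=8/h^2 .$$

*The resulting SMIP has optimal value $1$, and parts (a) and (b) of Theorem 1 hold for it.*

*Proof* The modification only adds bounded slack variables. We have $f_j^M\le f_j$ on $D_j$, $f_1^M\ge0$, and $f_2^M(x)\ge2\|x\|_\infty$. These inequalities preserve Lemma 2, and hence part (b).

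Let $R$ be a leaf of the tree in part (a), and let $x\in R$. The interval between the thresholds that define $R$ contains one level. Any $x'$ on another level costs at least $Mg/2\ge4/h$.

If the level of $R$ is a single point, one scenario therefore costs at least $2$ throughout $R$, and $z(R)\ge1$.

If the level is $I_\pi$, put $\lambda(x)=2(x_k-x_i)/h$. The functions $\lambda$ and $2-\lambda$ vanish on $A_\pi$ and $A'_\pi$, respectively. Both are $M$-Lipschitz in the $1$-norm and at most $4/h$ on $Q$. Hence $f_1^M\ge\lambda$ and $f_2^M\ge2-\lambda$ on $R$. Since $\lambda$ is linear and the means in (2) agree, $z(R)\ge1$.

Finally, every point of $F(1)$ has objective value at most $1$. □

### 3.4 General Disjunctions

We next allow any disjunction $\alpha^Tx\le\alpha^T\hat x$ or $\alpha^Tx\ge\alpha^T\hat x$, with $\alpha\ne0$ chosen freely at each node.

**Proposition 2** *There is a two-scenario SMIP of size polynomial in $n$ with $z^*=1$ for which a tree of coordinate branchings with $2n+1$ leaves proves optimality. Every finite tree of general disjunctions through DW points whose leaves all have positive bound has at least $2^n$ leaves.*

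*Proof* Let $o$ be the center of $Q$ and $\partial Q$ its boundary. Take $p_1=p_2=1/2$, $D_1=\partial Q$, and $D_2=\partial Q\cup\{o\}$. Let $f_1=0$, $f_2(o)=0$, and $f_2=2$ on $\partial Q$.

Cut off the slabs $x_i\le1/4$ and $x_i\ge3/4$ one at a time. The resulting $2n$ leaves miss $o$, and the remaining box misses $D_1$. All of them have bound at least $1$.

Now consider a node defined by fewer than $n$ hyperplanes through $o$. These hyperplanes contain a common line through $o$. The line meets $\partial Q$ in two points of the node whose midpoint is $o$. The node therefore has bound $0$, which forces $X_2=o$ and $\hat x=o$. By induction, every node of depth less than $n$ is branched by a hyperplane through $o$. □

## 4 Upper Bounds for the Dispersion Rules

We show that the exponent in Theorem 1 cannot be increased for fixed $\Gamma/\delta$. As in analyses of the cluster problem [9], we count nodes by volume. The set that we measure consists of the points near which the scenarios almost agree at a cost well below $z^*$. A small certificate forces this set to be thin.

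Assume that each $f_j$ varies by at most $\Gamma$ on $D_j$. Fix $0<\delta\le\Gamma$ and put $\gamma:=\Gamma/\delta$. For $\eta>0$, let $S(\eta)$ be the set of $\xi\in Q$ for which there are $X_j\in D_j$ with

$$
\sum_jp_j\,\mathbb Ef_j(X_j)\le z^*-\delta,\qquad \mathbb E\|X_j-\xi\|_1\le\eta\quad\forall j.\tag{7}
$$

**Lemma 3** *If a certificate of size $T$ exists, then $S(\eta)$ is contained in a set of volume at most $16n\gamma T\eta$.*

*Proof* Put $r:=4\gamma\eta$. All balls in this proof are closed balls in the $1$-norm. Call $\xi$ *deep* in a set $C$ if $C$ contains the ball of radius $r$ around $\xi$.

If $C\subseteq Q$ is convex, its points that are not deep have volume at most $2nr$. Indeed, for such a point, one of the $2n$ vertices $\xi\pm re_i$ of the ball lies outside $C$. For a fixed $i$ and sign, this happens on a set of length at most $r$ on each line parallel to $e_i$.

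Fix a set $R$ of the certificate. Let $Z$ be the set of $\xi\in Q$ for which there are $Y_j\in R\cap D_j$ with

$$
\sum_jp_j\,\mathbb Ef_j(Y_j)\le z^*-\tfrac34\delta,\qquad \|\mathbb EY_j-\xi\|_1\le2\eta\quad\forall j.\tag{8}
$$

Taking mixtures of distributions shows that $Z$ is convex.

*Every point of $S(\eta)$ that is deep in $R$ belongs to $Z$.* Let $\xi$ be such a point, with $X_j$ as in (7). By Markov's inequality,

$$\beta_j:=\Pr(X_j\notin R)\le\frac\eta r=\frac1{4\gamma}\le\frac14 .$$

Let $Y_j$ be $X_j$ conditioned on $X_j\in R$. Conditioning raises the expected value of $f_j$ by at most $\beta_j\Gamma\le\delta/4$. Moreover, $\|\mathbb EY_j-\xi\|_1\le\eta/(1-\beta_j)\le2\eta$. This gives (8).

*The set $Z$ has no deep point.* Suppose that $\xi$ is deep in $Z$, with $Y_j$ as in (8). Every point of $Z$ is within distance $2\eta$ of the compact convex set $C_j:=\operatorname{conv}(R\cap D_j)$. Hence, for every vector $\alpha$,

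$$\max_{x\in C_j}\alpha^Tx\ \ge\ \alpha^T\xi+(r-2\eta)\|\alpha\|_\infty .$$

It follows that $C_j$ contains the ball of radius $r-2\eta$ around $\xi$. Put $\theta:=2\eta/r=1/(2\gamma)$. The point

$$\xi-\frac{1-\theta}{\theta}\,(\mathbb EY_j-\xi)$$

lies in this ball, so it is the mean of some $Y'_j\in R\cap D_j$.

Mix the distributions of $Y_j$ and $Y'_j$ with weights $1-\theta$ and $\theta$. The mixture has mean exactly $\xi$ for every $j$. We thus have a feasible solution of (2) on $R$ with value at most

$$z^*-\tfrac34\delta+\theta\Gamma=z^*-\tfrac14\delta .$$

This contradicts $z(R)\ge z^*$.

Consequently, $S(\eta)\cap R$ is covered by the points of $R$ that are not deep in $R$ and the points of $Z$ that are not deep in $Z$. Together these have volume at most $4nr$. Summing over the certificate gives $4nrT=16n\gamma T\eta$. □

The next lemma assigns a region to each branching so that the regions overlap little.

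**Lemma 4** *Run Algorithm 1 with the maximum rule or the mean rule, let $w$ be as in (4), and let $s\ge s_0$. To each branched node $B$ with $\max_i\bar\rho_i>s$ one can assign an open box $U_B\subseteq B$ such that:*

*(a) $U_B$ has volume at least $sw^{n-1}$.*

*(b) $\|\xi-\hat x\|_1\le ns/2$ for all $\xi\in U_B$.*

*(c) No point lies in more than $4n$ of these boxes.*

*Proof* Let $i$ be the branching index, and choose $k$ with $\bar\rho_k>s$. Define the sides of $U_B$ as follows.

- In coordinate $k$, take $(\hat x_k-s/2,\ \hat x_k+s/2)$.
- In coordinate $i$, if $i\ne k$, take $(\hat x_i-w,\ \hat x_i+w)$.
- In each other coordinate, take an open interval of length $w$ within the side of $B$ whose closure contains that coordinate of $\hat x$.

Lemma 1(a) and the observation following (4) give $U_B\subseteq B$. Property (a) is immediate, and (b) holds because $w\le s/2$.

For (c), label each node by $(i,r)$, where $i$ is its branching index and $r\in\{s/2,w\}$ is the half-length of $U_B$ in that coordinate. There are at most $2n$ labels. Fix a point $\xi$, and consider the nodes with a given label for which $\xi\in U_B$. They have a common interior point, so they lie on one path from the root.

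Suppose that one of them branches at the value $t$ and a later one at $t'$. The interval $(t'-r,t'+r)$ lies on one side of $t$, so $|t-t'|\ge r$. All these values lie in $(\xi_i-r,\xi_i+r)$. Hence there are at most two of them. □

**Theorem 2** *Run Algorithm 1 with the maximum rule or the mean rule, and let $w$ be as in (4).*

*(a) The total number of branchings is at most $4n(n+1)\,\epsilon^{-1}w^{1-n}$.*

*(b) Suppose that each $f_j$ varies by at most $\Gamma$ on $D_j$ and that a certificate of size $T$ exists. For $0<\delta\le\Gamma$, the number of $\delta$-branchings is at most*

$$192\,n^3\,\frac\Gamma\delta\;T\,w^{1-n}\Big\lceil\log_2\frac{n+1}\epsilon\Big\rceil .$$

*Proof* By Lemma 1(b), Lemma 4 with $s=s_0$ applies to all branched nodes. Their boxes $U_B$ lie in $Q$, so there are at most $4n/(s_0w^{n-1})$ of them. This proves (a).

For (b), note that $s_0<\max_i\bar\rho_i\le1$ at every branched node. Group the $\delta$-branchings by the condition

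$$s<\max_i\bar\rho_i\le2s,\qquad s=s_0,\ 2s_0,\ 4s_0,\ \dots$$

There are at most $\lceil\log_2(1/s_0)\rceil$ nonempty groups. Apply Lemma 4 to one group. For a node $B$ in the group and $\xi\in U_B$, the master solution satisfies

$$\mathbb E\|X_j-\xi\|_1\le\sum_i\rho_{ij}+\|\hat x-\xi\|_1\le3ns\qquad\forall j .$$

Its value is at most $z^*-\delta$, so $U_B\subseteq S(3ns)$. By Lemmas 3 and 4, the number of nodes in the group is at most

$$\frac{4n\cdot16n\gamma T\cdot3ns}{s\,w^{n-1}}=192\,n^3\gamma\,T\,w^{1-n}.$$

Summing over the groups completes the proof. □

Neither rule needs to know the certificate, $\Gamma$, or $\delta$. For the maximum rule, $w=\epsilon/(2n+2)$, so the bounds do not involve $N$, the probabilities, or the number of columns.

We note that Theorem 2 counts branchings and does not assert that the final gap is at most $\delta$. As in [12], a node fathomed by the test $\hat\sigma\le\epsilon$ may still have a duality gap.

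## 5 Dependence on the Number of Scenarios

For the mean rule with $p_j=1/N$, both bounds in Theorem 2 contain the factor $N^{n-1}$. We show that this factor is necessary. In the instance below, the dispersion of the variable that matters comes from a single scenario and is therefore divided by $N$. A parity condition, in the spirit of Jeroslow's example [11], keeps the other variables more dispersed on average.

Let $n\ge2$, $N\ge3$, and $p_j=1/N$. Let $L\ge1$ be an integer with $4(L+1)\epsilon\le1$. Put

$$\kappa:=\frac N{64(n-1)\epsilon},\qquad \phi(x):=\kappa\,(x_1+\dots+x_{n-1}).$$

Scenario 1 has $f_1=0$ on $D_1:=\{x\in Q:x_n\in\{0,4\epsilon,\dots,4(L+1)\epsilon\}\}$. For $j\ge2$, define

$$
f_j(x):=\begin{cases}
1&\text{if }x_n=0,\\
0&\text{if }x_n=2\epsilon\text{ and }\phi(x)-j/2\in\mathbb Z,\\
1/(n+2)&\text{if }x_n\in\{6\epsilon,10\epsilon,\dots,(4L+2)\epsilon\},
\end{cases}\tag{9}
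$$

and let $D_j$ consist of the points of $Q$ covered by these cases. Each $D_j$ is a finite union of polytopes with constant costs, so this is an SMIP. We have $\Gamma=1$ and $z^*=(N-1)/N$.

**Theorem 3** *For instance (9), a tree of coordinate branchings with $2L+3$ leaves proves optimality. Algorithm 1 with the mean rule makes at least*

$$L\Big(\frac N{128\,\epsilon}\Big)^{n-1}$$

*$\delta$-branchings with $\delta=1/2$.*

*Proof* Cut $x_n$ at $\epsilon,3\epsilon,\dots,(4L+3)\epsilon$. The first slab has bound $z^*$. In every other slab, some scenario has no column. This proves the first statement. We prove the second in four steps, using the fact that the tree is finite.

*Step 1: every node with $z(B)\le z^*/(n+2)$ gives a $\delta$-branching.* Some $j\ge2$ has $\mathbb Ef_j(X_j)\le1/(n+2)$. Its heaviest column has weight at least $1/(n+1)$, so it cannot have $x_n=0$. The last coordinates of $\tilde x_j$ and $\tilde x_1$ then differ by at least $2\epsilon$, and the node is branched. Moreover, $z^*-z(B)\ge\frac23\cdot\frac34=\frac12$.

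*Step 2: a node with $z(B)=0$ is not branched on $x_n$.* At such a node, all columns of the scenarios $j\ge2$ belong to the second case of (9). Thus $\hat x_n=2\epsilon$ and $\rho_{nj}=0$ for $j\ge2$. By (3), $\rho_{n1}=4\epsilon\Pr(X_{n1}=0)<4\epsilon$. Hence $\rho_n<4\epsilon/N$.

The number $\phi(\hat x)$ is at distance at least $1/4$ from one of the sets $\mathbb Z$ and $\mathbb Z+\frac12$. For each $j\ge2$ of the corresponding parity,

$$\kappa\sum_{i<n}\rho_{ij}\ \ge\ \mathbb E|\phi(X_j)-\phi(\hat x)|\ \ge\ \frac14 .$$

There are at least $\lfloor(N-1)/2\rfloor\ge N/4$ such scenarios. Therefore

$$\max_{i<n}\rho_i\ \ge\ \frac1{16\kappa(n-1)}=\frac{4\epsilon}N>\rho_n .$$

*Step 3: the tree contains many thin boxes.* On each path from the root to a leaf, take the first node with positive bound, which exists by Step 1. Call these nodes *needles*. They cover $Q$, their subtrees are disjoint, and by Step 2 their last side is $[0,1]$.

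Suppose that the range of $\phi$ on a needle has length at least $2$. The diagonal of its slice $x_n=2\epsilon$ then contains three equally spaced points at which $\phi$ takes consecutive multiples of $1/2$. The scenarios $j\ge2$ of one parity can use the middle point, and the others can average the outer two. Scenario 1 can average the copies of the middle point at $x_n=0$ and $x_n=4\epsilon$. This solution has value $0$, a contradiction.

The first $n-1$ sides of a needle thus have total length less than $2/\kappa$. By the inequality of arithmetic and geometric means, its volume is less than

$$\Big(\frac2{\kappa(n-1)}\Big)^{n-1}=\Big(\frac{128\,\epsilon}N\Big)^{n-1}.$$

Hence there are at least $(N/(128\epsilon))^{n-1}$ needles.

*Step 4: the subtree of each needle has at least $L$ $\delta$-branchings.* Fix $m\in\{1,\dots,L\}$, and let $J_m=[4m\epsilon,4(m+1)\epsilon]$. If the last side of a box contains $J_m$, scenario 1 can use the endpoints of $J_m$ and the other scenarios can use its midpoint. The box then has bound at most $z^*/(n+2)$ and is branched by Step 1.

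Descend from the needle for as long as some child has $J_m$ in its last side. The descent ends at a $\delta$-branching on $x_n$ at an interior point of $J_m$. These branchings are distinct for distinct $m$. □

For $\epsilon\le1/8$, take $L=\lfloor1/(4\epsilon)\rfloor-1$. Together with Theorem 2(a), this shows that the worst-case tree size of the mean rule is $\Theta(N^{n-1}\epsilon^{-n})$ for fixed $n$. Smaller values of $L$ give the remaining lower bound in Table 1. The number of branching candidates in [12] is independent of $N$, but the tree size has no bound in terms of $n$ and $\epsilon$ alone.

## 6 Summary and Directions of Future Work

We have separated the worst-case effects of the two choices made in [12], for a fixed number $n\ge2$ of continuous first-stage variables. At a fixed gap relative to the cost range, the branching point costs a factor $\epsilon^{1-n}$, up to a logarithm, compared with the smallest optimality proof. No index rule avoids this loss. Averaging the dispersions over $N$ equally likely scenarios costs a further factor $N^{n-1}$, which the maximum rule avoids. Any further polynomial improvement in the worst-case dependence on $1/\epsilon$ must therefore change more than the index rule.

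Our instances are designed for the worst case and do not conflict with the computational results of [12]. Several questions remain open.

- We do not know whether the logarithm in Theorem 2(b), or its linear dependence on $\Gamma/\delta$, is necessary.
- Proposition 2 gives a loss that is exponential in $n$ but does not grow with $1/\epsilon$. General disjunctions through $\hat x$ may avoid the polynomial loss in $1/\epsilon$.
- The maximum rule uses the same data as the mean rule. We have not tested it numerically, either alone or with the branching points of [2,7].
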